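# How heavy can the tails be for stochastic gradient descent to work without variance reduction?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Take the finite-sum problem

$$\underset{\mathbf x\in\mathbb R^n}{\text{minimize}}\quad J(\mathbf x)=\frac1{2m}\sum_{i=1}^m(y_i-\mathbf a_i^\top\mathbf x)^2,$$

and suppose that some $\mathbf x^\star$ fits the data exactly. Stochastic gradient descent (SGD) with constant step size $\mu$ draws independent uniform indices $i_t\in\{1,\dots,m\}$ and sets

$$\mathbf x^{(t+1)}=\mathbf x^{(t)}-\mu(\mathbf a_{i_t}^\top\mathbf x^{(t)}-y_{i_t})\mathbf a_{i_t}.\tag{1}$$

Lee and İnan [Lİ, Theorem 1] proved that this iteration needs no variance reduction when $A=[\mathbf a_1\cdots\mathbf a_m]^\top$ is standard Gaussian. For $m\ge c_0n$ and a suitable $\mu$ of order $1/n$, with probability at least $1-Cme^{-c_1n}$,

$$\mathbb E\big[\|\mathbf x^{(t)}-\mathbf x^\star\|^2\,\big|\,A\big]\le\Big(1-\frac\rho n\Big)^t\|\mathbf x^{(0)}-\mathbf x^\star\|^2.\tag{2}$$

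They remark on sub-Gaussian extensions, and ask which distributions admit such a result and which do not.

The general theory of constant-step SGD gives linear convergence for $\mu<2/\max_i\|\mathbf a_i\|^2$; see [NSW14], [MBB18] and, for the full range, [ASSK25]. The exact mean-square stability threshold is also known [MM23], as are high-dimensional learning curves for light-tailed data [PLPP21]. For entries with power-law tails of index $p<4$, however, $\max_i\|\mathbf a_i\|^2$ is at least $(mn)^{2/p-o(1)}$. The permitted step size and the guaranteed rate are then polynomially smaller than $1/n$. Normalizing or reweighting the rows [SV09, NSW14] avoids this difficulty by changing the algorithm.

It has long been known that (1) can converge almost surely while its mean square diverges [NS00]. Almost sure stability is governed by a Lyapunov exponent [CE24]. This exponent has explicit formulas for fresh, rotation-invariant samples [GŞZ21, DM24], and [PDŞ23] compares reused samples with fresh ones as $m\to\infty$. These works do not determine its sign for a large heavy-tailed matrix whose rows are reused.

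This paper answers the question of Lee and İnan for i.i.d. entries, apart from boundary cases. Define

$$\alpha(p)=\sup_{k\ge2}\alpha_k(p),\qquad \alpha_k(p)=1+\frac{2-p/2-p/(4k)}{k-1},$$

where $k$ is an integer. On $[8/3,4]$, $\alpha$ is the piecewise linear function through the points $\big(\frac{4k}{k+1},\frac{k^2}{k^2-1}\big)$, namely $(\frac83,\frac43),(3,\frac98),(\frac{16}5,\frac{16}{15}),\dots$, with $\alpha(4)=1$. For every step size $\mu=\gamma/n$ with $0<\gamma<2$, we obtain the following picture.

| Tail index | Number of rows | Behavior of SGD |
|---|---|---|
| $p>4$ | $m\ge c_0n$ | (2) holds (Theorem 2) |
| $8/3<p\le4$ | $m\ge n^{\alpha(p)+\varepsilon}$ | converges at rate $(1-\rho/n)^t$ (Theorem 1) |
| $8/3\le p<4$ | $c_0n\le m\le n^{\alpha(p)-\varepsilon}$ | diverges almost surely (Theorem 3) |
| $2<p<8/3$ | $m\ge c_0n$ | diverges almost surely (Theorem 3) |

The convergence results assume only a moment bound and allow every $\rho<\gamma(2-\gamma)$. Theorems 1 and 3 are the main contribution. Theorem 2 combines the argument of [Lİ] with known concentration results. Theorem 4 shows that (2) fails for tail index below 4, so Theorem 1 cannot follow from a mean-square contraction of (1).

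The exponent $8/3$ also arises in the fluctuations of the smallest eigenvalue of a sample covariance matrix [BLX23], and thresholds indexed by an integer arise for sample correlation matrices [LLLXZ26]. We use neither result. We do borrow from that literature the standard device of treating large entries separately.

## 2 Least squares under a moment condition

Throughout, $m\ge n$ and the entries of $A$ are independent copies of a fixed random variable $\xi$ with mean $0$ and variance $1$. We fix $\gamma\in(0,2)$ and take $\mu=\gamma/n$. Constants $C,c,c_0>0$ may depend on the law of $\xi$ and on fixed parameters, but not on $m$ or $n$. All statements are for sufficiently large $n$, and $o(1)$ terms are uniform in $m$.

Write

$$s_i=\mu\|\mathbf a_i\|^2,\qquad \mathbf u_i=\frac{\mathbf a_i}{\|\mathbf a_i\|},\qquad B_i=I-s_i\mathbf u_i\mathbf u_i^\top,\qquad \Pi_t=B_{i_{t-1}}\cdots B_{i_0},$$

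with $\mathbf u_i=0$ if $\mathbf a_i=0$. We drop the subscript for a generic row. Then $\mathbf x^{(t)}-\mathbf x^\star=\Pi_t(\mathbf x^{(0)}-\mathbf x^\star)$, and $\|B_i\|\le1$ exactly when $s_i\le2$. Given $A$, the limit $\lambda(A)=\lim_t t^{-1}\log\|\Pi_t\|$ exists and is constant almost surely [FK60].

The analysis depends on the time scales

$$\tau_k=\Big(m^{k-1}n^{p/2-1+p/(4k)}\Big)^{1/k},\qquad \tau_*=\inf_{k\ge1}\tau_k .$$

Informally, a row with large $s_i$ typically meets a component of the error of relative size $n^{-1/2}$, and each draw multiplies that component by about $s_i$. So $k$ draws are harmful once $s_i^k>\sqrt n$, and $\tau_k$ is the time at which this first happens. Since $\tau_k\to m$, we have $\tau_*\le m$. Direct substitution gives

$$\tau_1=n^{3p/4-1},\qquad \tau_k=n\,\big(m/n^{\alpha_k(p)}\big)^{1-1/k}\quad(k\ge2).\tag{3}$$

We need one lemma about a single row and one about a block of iterations. Both are proved in the appendix.

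**Lemma 1.** *Let $2<p\le4$ and $\mathbb E|\xi|^p<\infty$.*

*(a) For $x\ge2$, $\mathbb P(s>x)\le Cn^{1-p/2}x^{-p/2}$. For fixed $k\ge2$ and $2\le x\le n$,*
$$\mathbb E[s^k;\,2<s\le x]\le Cn^{1-p/2}x^{k-p/2}\log n .$$

*(b) If $\phi:[0,\infty)\to[0,n]$ is measurable and vanishes on $[0,2]$, then*
$$\mathbb E[\phi(s)\mathbf u\mathbf u^\top]\preceq\Big(\frac{\log^4n}{n}\,\mathbb E\phi(s)+n^{-10}\Big)I.$$

*(c) For a unit vector $\mathbf v$, put*
$$X=s(2-s)(\mathbf u^\top\mathbf v)^2\mathbf 1\{s\le2\},\qquad Y=s(s-2)(\mathbf u^\top\mathbf v)^2\mathbf 1\{2<s\le\sqrt n\}.$$
*Then, uniformly in $\mathbf v$,*
$$\mathbb EX=\frac{\gamma(2-\gamma)+o(1)}n,\qquad \mathbb EX^{p/2}\le Cn^{-p/2},\qquad \mathbb EY\le\frac{\log^6n}{\tau_1}.$$

**Lemma 2.** *Let $2<p\le4$ and $\mathbb E|\xi|^p<\infty$. Fix $0<\eta\le1/2$ and $0<\rho<\gamma(2-\gamma)$, and let $T\le\min\{n^{-\eta}\tau_*,\,n^{1+\eta/2}\}$. Each of the following has probability at least $1-n^{-c}$ over $A$ and the indices.*

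*(a) $\|\Pi_t\|^2\le n^6e^{-\rho t/n}$ for all $t\le T$.*

*(b) For a given unit vector $\mathbf v$, $\|\Pi_t\mathbf v\|^2\le2e^{-\rho t/n}$ for all $t\le T$.*

*(c) For a given coordinate $j$ and a given $t\le\min\{T,n^{1-\eta}\}$, $|\mathbf e_j^\top\Pi_t\mathbf e_j|\ge1/2$.*

We can now prove the main convergence result.

**Theorem 1.** *Let $8/3<p\le4$ and $\mathbb E|\xi|^p<\infty$. Fix $\varepsilon>0$ and $0<\rho<\gamma(2-\gamma)$, and let $m\ge n^{\alpha(p)+\varepsilon}$. For any $\mathbf x^{(0)},\mathbf x^\star$ chosen independently of $A$, with probability at least $1-n^{-c}$ over $A$ and the indices,*

$$\|\mathbf x^{(t)}-\mathbf x^\star\|^2\le2\Big(1-\frac\rho n\Big)^t\|\mathbf x^{(0)}-\mathbf x^\star\|^2\qquad\text{for all }t\ge0.\tag{4}$$

*On the same event, (4) holds for all initial points simultaneously with $n^6$ in place of $2$. In particular, $\lambda(A)\le-\rho/(2n)$ with probability at least $1-n^{-c}$ over $A$.*

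*Proof.* Let $2\eta=\min\{\varepsilon/2,\,3p/4-2\}$. By (3), $\tau_*\ge n^{1+2\eta}$, so Lemma 2 applies with $T=\lfloor n^{1+\eta/2}\rfloor$. Choose $\rho<\rho_2<\rho_1<\gamma(2-\gamma)$.

Cut time into consecutive cycles. A cycle *fails* and ends at the first length $l\le T$ at which the product of its $l$ matrices has norm greater than $n^3e^{-\rho_1l/(2n)}$. If this never happens, it ends after $T$ steps. Given $A$, the cycles are i.i.d. Their failure indicators therefore form a stationary sequence under the joint law, with mean at most $n^{-c}$ by Lemma 2(a).

The maximal ergodic inequality says that a nonnegative stationary sequence satisfies
$$\mathbb P\Big(\sup_L\frac1L\sum_{l\le L}Z_l>x\Big)\le\frac{\mathbb EZ_1}x.$$
Apply it to the failure indicators, and to the sequence $(s_{i_t})$, whose mean is $\gamma$. With probability at least $1-n^{-c}$:

- for every $L$, at most half of the first $L$ cycles fail;
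- for every $t$, $\sum_{t'<t}s_{i_{t'}}\le t\sqrt n$.

By the first property, at most $2t/T$ cycles are complete by time $t$. Since $\|B_i\|\le\max\{1,s_i\}\le n^2e^{s_i/n^2}$, a complete cycle of length $l$ ending with row $i$ has norm at most $2n^5e^{-\rho_1l/(2n)}e^{s_i/n^2}$. An incomplete cycle of length $l$ has norm at most $n^3e^{-\rho_1l/(2n)}$. Hence, for all $t$,

$$\|\Pi_t\|\le n^3(2n^5)^{2t/T}\exp\Big(-\frac{\rho_1t}{2n}+\frac t{n^{3/2}}\Big)\le n^3e^{-\rho_2t/(2n)},$$

because $T/(n\log n)\to\infty$. This gives the simultaneous bound and the bound on $\lambda(A)$.

For $t\ge T$ we have $n^6e^{-\rho_2t/n}\le(1-\rho/n)^t$, which gives (4). For $t\le T$, (4) follows from Lemma 2(b) with $\rho_1$. □

If every step used a fresh Gaussian row, the mean squared error would be multiplied by exactly $1-2\mu+(n+2)\mu^2=1-\gamma(2-\gamma)/n+O(n^{-2})$ per step. Theorem 1 thus recovers the Gaussian rate, including its constant, from slightly more than $8/3$ moments.

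With more than four moments, the expectation bound itself holds, with no upper restriction on $m$. The proof uses the matrix Chernoff bound [Tro15, Theorem 5.1.1]: a sum $M$ of independent positive semidefinite $n\times n$ matrices of norm at most $L$ satisfies

$$\mathbb E\|M\|\le2\|\mathbb EM\|+L\log n.\tag{5}$$

It also uses the following form of the Marcinkiewicz–Zygmund inequality, for i.i.d. centered $Z_j$, a unit vector $\mathbf v$ and $q\ge2$:

$$\mathbb E\Big|\sum_jv_jZ_j\Big|^q\le C_q\,\mathbb E|Z_1|^q.\tag{6}$$

**Theorem 2.** *Let $\mathbb E|\xi|^p<\infty$ for some $p>4$, and fix $0<\rho<\gamma(2-\gamma)$. If $m\ge c_0n$, then with probability at least $1-n^{-c}$, (2) holds for all $t$ and all initial points.*

*Proof.* Fix a small $\delta>0$. Put $\kappa=(p-4)/(2p)$ and $x=(mn^{-1-\kappa})^{1/2}$. By (6), $\mathbb E|s-\gamma|^{p/2}\le Cn^{-p/4}$, so
$$\mathbb P\big(\max_i|s_i-\gamma|>x\big)\le Cm^{1-p/4}n^{\kappa p/4}\le Cn^{-(p-4)/8}.$$

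Let $M=\frac1m\sum_is_i\mathbf a_i\mathbf a_i^\top\mathbf 1\{\delta<s_i-\gamma\le x\}$. Each summand has norm at most $Cx^2/(\mu m)\le Cn^{-\kappa}$. By Cauchy–Schwarz and (6),
$$\|\mathbb EM\|\le C\,\mathbb E[s^2;\,s>\gamma+\delta]^{1/2}\le Cn^{-1/2}.$$
Thus (5) and Markov's inequality give $\|M\|\le\delta$ with probability at least $1-n^{-c}$.

For i.i.d. isotropic rows whose one-dimensional marginals have uniformly bounded fourth moments, [Oli16, Theorem 1.1] gives $A^\top A/m\succeq(1-\delta)I$ with probability at least $1-2e^{-n}$ once $m\ge c_0n$. On these three events, every unit vector satisfies

$$\frac1m\sum_i\|B_i\mathbf v\|^2=1-\frac\mu m\sum_i(2-s_i)(\mathbf a_i^\top\mathbf v)^2\le1-\mu\big[(2-\gamma-\delta)(1-\delta)-\delta\big].$$

For small $\delta$ this is at most $1-\rho/n$, and iterating gives (2). □

## 3 Least squares with power-law tails

Say that $\xi$ has *tail index* $p$ if it has a density bounded by $C(1+|x|)^{-p-1}$, and $\mathbb P(|\xi|\ge x)\ge cx^{-p}$ for $x\ge1$. Standardized Student and Pareto laws are examples. Write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$.

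The next two lemmas are proved in the appendix. The first limits how quickly the error can shrink and gives a uniform small-ball bound. The second shows that short products have large norm when $\tau_*$ is well below $n$.

**Lemma 3.** *Suppose that $\xi$ has a bounded density.*

*(a) The quantity $D=\sup_{\|\mathbf v\|=1}\frac1m\sum_i(\log\|B_i\mathbf v\|)^-$ satisfies $\mathbb ED\le C(\log^2n)/n$.*

*(b) Let $\mathbf z_1,\dots,\mathbf z_N\in\mathbb R^d$ have independent entries distributed as $\xi$, and let $\delta>0$. Then $\mathbb P(|\mathbf z_1^\top\mathbf v|\le\delta)\le C\delta$ for every unit $\mathbf v$, and*
$$\mathbb E\sup_{\|\mathbf v\|=1}\frac1N\#\{l:|\mathbf z_l^\top\mathbf v|\le\delta\}\le C\delta+C\sqrt{d/N}.$$

**Lemma 4.** *Let $\xi$ have tail index $p\in(2,4)$. Suppose that $m\ge2n$ and $\tau_*\le n^{1-\kappa}$ for a fixed $\kappa>0$. Then there is a deterministic $T\le n^{1-c}$ such that $\mathbb P(\|\Pi_T\|\ge n^2)=1-o(1)$.*

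**Theorem 3.** *Let $\xi$ have tail index $p\in(2,4)$, and let $m\ge c_0n$. Suppose that either $p<8/3$, or $m\le n^{\alpha(p)-\varepsilon}$ for a fixed $\varepsilon>0$. Then, with probability $1-o(1)$ over $A$, every $\mathbf x^{(0)}\ne\mathbf x^\star$ satisfies*

$$\liminf_{t\to\infty}\frac1t\log\|\mathbf x^{(t)}-\mathbf x^\star\|\ge n^{-1+c}\qquad\text{almost surely.}$$

*Proof.* By (3), either hypothesis gives $\tau_*\le n^{1-\kappa}$ for some fixed $\kappa>0$. Take $T$ from Lemma 4. For a small constant $\delta>0$, with probability $1-o(1)$ the matrix $A$ has these properties:

1. every $B_i$ is invertible, and $D\le(\log^3n)/n$;
2. for every unit $\mathbf v$, at least $3m/4$ rows satisfy $|\mathbf a_i^\top\mathbf v|>\delta$;
3. $\mathbb P(\|\Pi_T\|\ge n^2\mid A)\ge1/2$.

Properties 1 and 3 follow from Lemmas 3(a) and 4 by Markov's inequality, since $s_i\neq1$ almost surely. For property 2, choose $\delta$ and $c_0$ so that the bound in Lemma 3(b) is at most $1/8$. The bounded differences inequality then bounds the failure probability by $e^{-m/32}$.

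Fix such an $A$ and any unit $\mathbf v$. All probabilities below are conditional on $A$. Let $P$ be a copy of $\Pi_T$ with top right singular vector $\mathbf w$, and let $i$ be an independent uniform index. With probability at least $1/4$, we have $\|P\|\ge n^2$ and both $|\mathbf a_i^\top\mathbf v|$ and $|\mathbf a_i^\top\mathbf w|$ exceed $\delta$. In that case

$$\|P\mathbf v-PB_i\mathbf v\|=\mu|\mathbf a_i^\top\mathbf v|\,\|P\mathbf a_i\|\ge\mu\delta^2n^2\ge2e.$$

Since $PB_i$ has the law of $\Pi_{T+1}$, one of the events $\|\Pi_T\mathbf v\|\ge e$ and $\|\Pi_{T+1}\mathbf v\|\ge e$ has probability at least $1/8$.

Let $\Delta_t=\log\|\Pi_{t+1}\mathbf v\|-\log\|\Pi_t\mathbf v\|$. Either event forces $\sum_{t\le T}\Delta_t^+\ge1$, while $\mathbb E\Delta_t^-\le D$ for every $t$. Therefore

$$\mathbb E\log\|\Pi_{T+1}\mathbf v\|\ge\tfrac18-(T+1)D\ge\tfrac1{10}\qquad\text{for every unit }\mathbf v.$$

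So over each block of $T+1$ steps, the logarithm of the error has conditional mean increment at least $1/10$. The increments are bounded, because there are finitely many $B_i$ and all are invertible. The strong law for bounded martingale differences gives a growth rate of at least $1/(10(T+1))\ge n^{-1+c}$. □

Since $\alpha$ is continuous, neither $8/3$ nor $\alpha(p)$ can be lowered in Theorem 1. For example, take Student entries with three degrees of freedom. SGD converges at the Gaussian rate when $m\ge n^{9/8+\varepsilon}$, and diverges when $c_0n\le m\le n^{9/8-\varepsilon}$. At $m=n^{6/5}$, Theorem 1 halves the error in $O(n)$ iterations, whereas the bounds for $\mu<2/\max_i\|\mathbf a_i\|^2$ require $n^{22/15-o(1)}$.

The last result explains why Theorem 1 is stated for trajectories. Its proof tests the second-moment operator on a rank-one matrix, in the manner of [MM23].

**Theorem 4.** *Let $\xi$ have tail index $p\in(2,4)$, and let $m\ge n$ be arbitrary. With probability $1-o(1)$, there are a coordinate $j$ and a number $\beta>1$ such that $\mathbb E[\|\Pi_t\mathbf e_j\|^2\mid A]\ge\beta^t$ for all even $t$.*

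*Proof.* Fix $q\in(p,4)$. With probability $1-o(1)$, the entry of $A$ of largest modulus has modulus at least $(mn)^{1/q}$. Let $j$ be its column, and let $z$ be $\mu$ times its square.

Given the position and value of this entry, the other entries are conditioned to be smaller in modulus, so their second moments are at most $1$. Their squares in column $j$ thus sum to at most $m\log n$ with probability $1-o(1)$. As $z^2\ge\gamma^2(mn)^{4/q-1}m/n$,

$$\beta:=\frac1m\sum_i(1-\mu A_{ij}^2)^2\ge1+\frac{z^2-2z-2\mu m\log n}m>1.$$

The map $\mathcal T(Q)=\frac1m\sum_iB_iQB_i$ is self-adjoint for the Frobenius inner product. For $Q=\mathbf e_j\mathbf e_j^\top$ we have $\langle Q,\mathcal TQ\rangle=\beta$. For even $t$, Jensen's inequality gives
$$\mathbb E[\|\Pi_t\mathbf e_j\|^2\mid A]=\operatorname{tr}\mathcal T^tQ\ge\langle Q,\mathcal T^tQ\rangle\ge\beta^t.\qquad\square$$

## 4 Discussion and future work

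For i.i.d. entries and step size $\gamma/n$, three features decide whether SGD works without variance reduction:

- Four moments mark the boundary for convergence in mean square.
- The boundary for convergence of the iterates is $8/3$ moments. Below it, no number of rows suffices.
- Between these values, the danger is that a large row is drawn several times in quick succession. Avoiding this takes $n^{\alpha(p)+o(1)}$ rows.

Several questions remain:

- The window $m=n^{\alpha(p)+o(1)}$ is not covered, and neither is tail index exactly $8/3$ with $m\ge n^{4/3}$.
- The failure probabilities in Theorems 1 and 2 are polynomially small, and we have not optimized their exponents.
- Lemma 1 uses independence within each row. Other isotropic laws may have different thresholds.

## 5 Appendix

### 5.1 Proof of Lemma 1

(a) Independent centered variables satisfy $\mathbb E|\sum Z_j|^q\le2\sum\mathbb E|Z_j|^q$ for $1\le q\le2$ [BE65]. Taking $Z_j=a_j^2-1$ and $q=p/2$ gives $\mathbb E|s-\gamma|^{p/2}\le Cn^{1-p/2}$. For $x\ge2$ we have $x-\gamma\ge(1-\gamma/2)x$, so Markov's inequality gives the tail bound. The moment bound follows from $k\ge p/2$ and
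$$\mathbb E[s^k;\,2<s\le x]\le2^k\,\mathbb P(s>2)+\int_2^xky^{k-1}\,\mathbb P(s>y)\,dy.$$

(b) The matrix is invariant under permutations of the coordinates. It therefore has the all-ones vector $\mathbf 1$ as an eigenvector and is scalar on $\mathbf 1^\perp$. Its trace is $\mathbb E\phi(s)$, so the eigenvalue on $\mathbf 1^\perp$ is at most $\mathbb E\phi(s)/(n-1)$. The remaining eigenvalue is $\mathbb E[\phi(s)(\mathbf 1^\top\mathbf u)^2]/n$.

The sum $\sum_ja_j\mathbf 1\{|a_j|\le\sqrt n\}$ has variance at most $n$ and mean of modulus at most $\sqrt n$. By Bernstein's inequality, its modulus is at most $\frac12\sqrt n\log^2n$, except with probability $2e^{-c\log^2n}$.

The number of $j$ with $|a_j|>\sqrt n$ is binomial with mean at most $1$. It is less than $\log n$, except with probability $1/\lceil\log n\rceil!$. In that case these entries sum to at most $\sqrt{\log n}\,\|\mathbf a\|$ in modulus.

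Since $s>2$ implies $\|\mathbf a\|>\sqrt n$, we get $|\mathbf 1^\top\mathbf u|\le\log^2n$ on $\{s>2\}$, outside an event of probability at most $n^{-11}$. This proves (b).

(c) We have $X=\mu(2-s)^+(\mathbf a^\top\mathbf v)^2$, with $\mathbb E(\mathbf a^\top\mathbf v)^2=1$ and, by (6), $\mathbb E|\mathbf a^\top\mathbf v|^p\le C$. This gives the bound on $\mathbb EX^{p/2}$. The bounded variable $(2-s)^+$ tends to $2-\gamma$ in probability, so Hölder's inequality gives the estimate of $\mathbb EX$. Finally, (a) and (b) with $\phi(s)=s^2\mathbf 1\{2<s\le\sqrt n\}$ give $\mathbb EY\le Cn^{1-3p/4}\log^5n$. □

### 5.2 Proof of Lemma 2

In this proof, "with high probability" means with probability at least $1-n^{-c}$. Let $k_i$ be the number of draws of row $i$ during $[0,T)$. Call a time $t$ *single* if $k_{i_t}=1$, and let $\sigma(t)$ count the single times before $t$. The hypotheses give $T/\tau_k\le n^{-\eta}$ for all $k$, as well as $T/m\le n^{-\eta}$ and $T\le n^2$.

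**Step 1: the large rows.** Let $k_0=\lceil3/\eta\rceil$. Let $\mathcal E$ be the event that every drawn row has $k_i\le k_0$ and $s_i\le n^{1/(2k_i)}$. Since $\mathbb P(k_i\ge k)\le(T/m)^k$, Lemma 1(a) gives

$$\mathbb P(\mathcal E^c)\le m(T/m)^{k_0+1}+C\sum_{k=1}^{k_0}(T/\tau_k)^k\le Cn^{-\eta}.$$

Define
$$H=\{i:\ 2\le k_i\le k_0,\ 2<s_i\le n^{1/(2k_i)}\},\qquad w_i=(1+s_i)^{k_i}\mathbf 1\{i\in H\}.$$
Then $w_i\le2^{k_0}\sqrt n\le n$, and Lemma 1(a) gives

$$\mathbb E\sum_iw_i\le C\sqrt n\,\log n\sum_{k=2}^{k_0}(T/\tau_k)^k\le Cn^{1/2-2\eta}\log n.\tag{7}$$

**Step 2: a reference process.** Set $\tilde B_t=B_{i_t}$ if $s_{i_t}\le2$, or if $t$ is single and $s_{i_t}\le\sqrt n$. Otherwise set $\tilde B_t=I$. Put

$$U_{t,t'}=\tilde B_{t-1}\cdots\tilde B_{t'},\qquad \theta^2=\exp\Big(-\frac\rho n+\frac{\log^6n}{\tau_1}\Big),\qquad V_{t,t'}=\theta^{\sigma(t')-\sigma(t)}U_{t,t'}.$$

Let $\mathcal G$ be generated by the indices and by the rows with $k_i\ge2$. Given $\mathcal G$, the rows used at single times are i.i.d. with their original law.

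At a single time, $\tilde B_t$ multiplies the squared norm of a vector by $1-X+Y$, where $X,Y$ are as in Lemma 1(c) for the direction of that vector. (For the zero vector, use any direction.) This factor has mean at most $\theta^2$. At all other times $\|\tilde B_t\|\le1$. So for a $\mathcal G$-measurable unit vector $\mathbf v$, the process $\|V_{t,t'}\mathbf v\|^2$ is a nonnegative supermartingale in $t$, given $\mathcal G$. By Ville's maximal inequality,

$$\mathbb E[\|V_{t,t'}\mathbf v\|^2\mid\mathcal G]\le1,\qquad \mathbb E\big[\max_{t'\le t\le T}\|V_{t,t'}\mathbf v\|\,\big|\,\mathcal G\big]\le2.\tag{8}$$

We always have $\theta^{2\sigma(t)}=(1+o(1))e^{-\rho\sigma(t)/n}$. Also $\mathbb E[T-\sigma(T)]\le T^2/m\le n^{1-\eta/2}$. Hence, with high probability,

$$\theta^{2\sigma(t)}=(1+o(1))e^{-\rho t/n}\qquad\text{uniformly in }t\le T.\tag{9}$$

**Step 3: restoring the large repeated rows.** Call $t$ *marked* if $i_t\in H$. On $\mathcal E$, the matrices $B_{i_t}$ and $\tilde B_t$ differ only at marked times, where $\tilde B_t=I$. Expand each marked factor $I-s_i\mathbf u_i\mathbf u_i^\top$. For a fixed unit $\mathbf v$, this gives on $\mathcal E$

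$$\max_{t\le T}\theta^{-\sigma(t)}\|\Pi_t\mathbf v-U_{t,0}\mathbf v\|\le\Xi(\mathbf v),\tag{10}$$

where

$$\Xi(\mathbf v)=\sum_{l\ge1}\ \sum_{\substack{t_1<\dots<t_l\\ \text{marked}}}\ \max_{t_l\le t\le T}\|V_{t,t_l}\mathbf u_{(l)}\|\prod_{b=1}^ls_{(b)}\big|\mathbf u_{(b)}^\top V_{t_b,t_{b-1}}\mathbf u_{(b-1)}\big|.$$

Here the subscript $(b)$ stands for $i_{t_b}$, except that $t_0=0$ and $\mathbf u_{(0)}=\mathbf v$. The factors in each term involve disjoint time intervals, so they are independent given $\mathcal G$.

For distinct $i,i'\in H$, define

$$g_{ii'}=\max_{t'<t:\ i_t=i,\ i_{t'}=i'}\mathbb E\big[|\mathbf u_i^\top V_{t,t'}\mathbf u_{i'}|\,\big|\,\mathcal G\big],\qquad g_i=\max_{t:\ i_t=i}\mathbb E\big[|\mathbf u_i^\top V_{t,0}\mathbf v|\,\big|\,\mathcal G\big].$$

An empty maximum is $0$, and we set $g_{ii}=0$. Define a matrix and two vectors indexed by $H$:
$$\Gamma_{ii'}=\sqrt{w_iw_{i'}}\,g_{ii'},\qquad\omega_i=\sqrt{w_i},\qquad\zeta_i=\sqrt{w_i}\,g_i.$$

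Split each sequence $t_1<\dots<t_l$ into maximal runs that use the same row. Within a run, bound each expected inner product by $1$, using (8). A run of row $i$ is a nonempty subset $S$ of that row's $k_i$ times, and $\sum_Ss_i^{|S|}\le w_i$. Passing from a run of $i'$ to a run of $i$ contributes at most $g_{ii'}$. The first inner product contributes at most $g_i$, and the final maximum at most $2$. Consequently

$$\mathbb E[\Xi(\mathbf v)\mid\mathcal G]\le2\sum_{L\ge0}\boldsymbol\omega^\top\Gamma^L\boldsymbol\zeta\le4\|\boldsymbol\omega\|\|\boldsymbol\zeta\|\qquad\text{whenever }\|\Gamma\|_F\le\tfrac12.\tag{11}$$

**Step 4: distinct large rows interact weakly.** Write $\mathbb E'$ for expectation given only the indices, and let $\Lambda=\sum_i\mathbb E'w_i$. By (7), $\Lambda\le n^{1/2-\eta}$ with high probability.

Fix $i\ne i'$. When $w_iw_{i'}\ne0$, the matrix $V_{t,t'}$ equals the matrix $V'$ obtained by putting $I$ in place of $\tilde B$ at every draw of $i$ or $i'$. Given the indices, $V'$, $\mathbf a_i$ and $\mathbf a_{i'}$ are independent, and $\mathbb E'\|V'\mathbf z\|^2\le\|\mathbf z\|^2$ for fixed $\mathbf z$. Integrate over $\mathbf a_i$ using Lemma 1(b), then over $V'$, then over $\mathbf a_{i'}$:

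$$\mathbb E'\big[w_iw_{i'}(\mathbf u_i^\top V_{t,t'}\mathbf u_{i'})^2\big]\le\Big(\frac{\log^4n}n\,\mathbb E'w_i+n^{-10}\Big)\mathbb E'w_{i'}.$$

The same argument bounds $\mathbb E'[w_i(\mathbf u_i^\top V_{t,0}\mathbf v)^2]$ by the expression in parentheses. Now apply Jensen's inequality, bound each maximum by a sum, and sum over the at most $n^2$ drawn rows:

$$\mathbb E'\|\Gamma\|_F^2\le k_0^2\Lambda\Big(\frac{\Lambda\log^4n}n+n^{-8}\Big),\qquad \mathbb E'\|\boldsymbol\zeta\|^2\le k_0\Big(\frac{\Lambda\log^4n}n+n^{-8}\Big).$$

Also $\mathbb E'\|\boldsymbol\omega\|^2=\Lambda$. By Markov's inequality, with high probability,

$$\|\Gamma\|_F\le\tfrac12,\qquad\|\boldsymbol\omega\|^2\le\sqrt n,\qquad\|\boldsymbol\zeta\|^2\le n^{-1/2-\eta/2}.\tag{12}$$

Combining (10)–(12) with Markov's inequality, with high probability,

$$\|\Pi_t\mathbf v-U_{t,0}\mathbf v\|\le n^{-\eta/8}\theta^{\sigma(t)}\qquad\text{for all }t\le T.\tag{13}$$

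**Step 5: the three conclusions.**

(a) The first two conditions in (12) do not involve $\mathbf v$, and $\|\boldsymbol\zeta\|\le\|\boldsymbol\omega\|$ always holds. Under these two conditions, (8) and (11) show that
$$\sum_{j=1}^n\Big(\max_{t\le T}\|V_{t,0}\mathbf e_j\|+\Xi(\mathbf e_j)\Big)$$
has conditional mean at most $6n^{3/2}$. It is therefore at most $n^2$ with high probability. On $\mathcal E$ it bounds $\theta^{-\sigma(t)}\|\Pi_t\|$ for every $t\le T$, so (9) gives (a).

(b) Let $X_{t'},Y_{t'}$ be the variables of Lemma 1(c) along the reference trajectory from $\mathbf v$, set to zero at times that are not single. Then
$$\|U_{t,0}\mathbf v\|^2\le\exp\sum_{t'<t}(Y_{t'}-X_{t'}).$$
Since $\mathbb E\sum_{t'<T}Y_{t'}\le n^{-\eta}\log^6n$, the sum of the $Y_{t'}$ is at most $0.1$ with high probability.

The inequality $e^{-x}\le1-x+x^{p/2}$ for $x\ge0$ gives
$$\mathbb Ee^{-\sqrt nX}\le1-\sqrt n\,\mathbb EX+Cn^{-p/4}\le e^{-\rho/\sqrt n}.$$
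Thus $\exp\big(\sqrt n\,(\rho\sigma(t)/n-\sum_{t'<t}X_{t'})\big)$ is a supermartingale given $\mathcal G$. By Ville's inequality, $\sum_{t'<t}X_{t'}\ge\rho\sigma(t)/n-0.1$ for all $t\le T$, except with probability $e^{-0.1\sqrt n}$.

So with high probability $\|U_{t,0}\mathbf v\|^2\le e^{0.2}e^{-\rho\sigma(t)/n}$ for all $t\le T$. Together with (9) and (13), this gives (b).

(c) The matrix $U_{t,0}-I$ has rank at most $t$. The absolute values of its diagonal entries sum to at most its nuclear norm, hence to at most $\sqrt t\,\|U_{t,0}-I\|_F$. By (8), $\mathbb E\|U_{t,0}\|_F^2\le2n$. Exchangeability of the columns now gives
$$\mathbb E|\mathbf e_j^\top U_{t,0}\mathbf e_j-1|\le3\sqrt{t/n}\le3n^{-\eta/2}.$$
Markov's inequality and (13) give (c). □

### 5.3 Proof of Lemma 3

(a) Rows with $s_i\ge2$ contribute nothing to $D$. For the others, put $z=(\mathbf u_i^\top\mathbf v)^2$. Then $\|B_i\mathbf v\|^2=(1-z)+z(1-s_i)^2$, and concavity of the logarithm gives

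$$(\log\|B_i\mathbf v\|)^-\le z\log\frac1{|1-s_i|}\le14\,zs_i\log n+\Big(\log\frac{n^{-7}}{|1-s_i|}\Big)^+.$$

For the second inequality, use $\log\frac1{1-s}\le2s$ when $s\le1/2$, and $7\log n\le14s\log n$ when $s>1/2$.

The supremum over $\mathbf v$ of the average of $zs_i\mathbf 1\{s_i<2\}$ is the norm of $\frac1m\sum_is_i\mathbf u_i\mathbf u_i^\top\mathbf 1\{s_i<2\}$. By (5), its mean is at most $2\mu+2(\log n)/m$.

Conditioning on all entries of a row but one, the bounded density gives $\mathbb P(|1-s|\le x)\le C\sqrt{nx}$. Integrating this bound shows that the last term of the display has mean at most $Cn^{-3}$. These estimates prove (a).

(b) If independent variables have densities bounded by $K$, then any linear combination of them with a unit coefficient vector has density bounded by $\sqrt2K$ [RV15, Theorem 1.2]. This gives the first claim.

For a class of sets of VC dimension $d'$, the expected largest difference between empirical and true probabilities from $N$ samples is at most $C\sqrt{d'/N}$ [Ver18, Theorem 8.3.23]. Half-spaces in $\mathbb R^d$ have VC dimension $d+1$, and the indicator of a slab is a difference of two half-space indicators. This gives the second claim. □

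### 5.4 Proof of Lemma 4

We locate a bounded number of large entries whose rows are each drawn $k$ times in quick succession. We then view $\Pi_T$ as a polynomial in those entries and bound its leading coefficient from below.

Since $\tau_k\ge n^{1-1/k}$, the infimum $\tau_*$ is attained at some $k\le1/\kappa$. Fix this $k$. As $\tau_1\ge\sqrt n$, we also have $\tau_*\ge\sqrt n$, so $\kappa\le1/2$. Set

$$\eta=\min\Big\{\frac{\kappa^2}{10},\frac{p-2}2\Big\},\quad r=\Big\lceil\frac4\eta\Big\rceil,\quad\ell=\lfloor n^{1-\eta}\rfloor,\quad T=2r\ell,\quad\tau=\lfloor n^{-3\eta}\tau_*\rfloor.$$

Then $\tau\to\infty$ and $\tau=o(\ell)$. Define $R>0$ by $(\mu R^2)^k=n^{1/2+\eta}$, and let $q=\mathbb P(|\xi|\ge R)$. The tail assumption and Chebyshev's inequality give
$$cn^{-p/2-p/(4k)-2\eta}\le q\le1/n.$$

**Step 1: three lower bounds.** Consider the model with $m-r$ rows, and let $j\ne j'$. Each of the following has probability $1-o(1)$, uniformly over the indicated values of $t$:

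$$\min_{t'\le t}\|\Pi_{t'}\mathbf e_j\|\ge\tfrac12\qquad(t\le T),\tag{14}$$

$$|\mathbf e_j^\top\Pi_t\mathbf e_j|\ge\tfrac12\qquad(t\le\tau),\tag{15}$$

$$|\mathbf e_{j'}^\top\Pi_t\mathbf e_j|\ge\frac{\mu\sqrt\ell}{3\log^2n}\qquad(\ell\le t\le T).\tag{16}$$

For (14), Lemma 3(a) shows that the negative increments of $\log\|\Pi_{t'}\mathbf e_j\|$ have total mean at most $CT(\log^2n)/n=o(1)$.

For (15), apply Lemma 2(c) with the finite moment of order $p-\eta$. Replacing $(p,m)$ by $(p-\eta,m-r)$ multiplies every time scale by at least $n^{-\eta}/2$, so the block length $\tau$ is admissible.

For (16), let $S$ be the set of rows drawn before time $t$. Then

$$\Pi_t\mathbf e_j=\mathbf e_j-\sum_{i\in S}z_i\mathbf a_i,\qquad z_i=\mu\sum_{t'<t:\ i_{t'}=i}\mathbf a_i^\top\Pi_{t'}\mathbf e_j.$$

Given the indices, a row drawn only at time $t'$ is independent of $\Pi_{t'}\mathbf e_j$. Call $t'$ *good* if its row is drawn only once and $|\mathbf a_{i_{t'}}^\top\Pi_{t'}\mathbf e_j|\ge\|\Pi_{t'}\mathbf e_j\|/\log n$. By Lemma 3(b), the expected fraction of times that are not good is at most $T/(m-r)+C/\log n$. So with probability $1-o(1)$, at least half of the times are good and (14) holds. In that case $\|\mathbf z\|\ge\mu\sqrt t/(3\log n)$.

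Next apply Lemma 3(b), given the indices, to the $n$ columns of $A$ restricted to $S$. That bound is uniform over directions, so it applies to $\mathbf z$. The expected fraction of columns $j'$ with $|\sum_{i\in S}z_iA_{ij'}|<\|\mathbf z\|/\log n$ is therefore at most $C/\log n+C\sqrt{T/n}=o(1)$. Permuting the columns other than $j$ leaves $\mathbf z$ unchanged, so this event has the same probability for every $j'\ne j$. This proves (16).

**Step 2: there are many clusters.** For $b=1,\dots,r$, a *$b$-pattern* consists of a row $i$, a column $j\equiv b\pmod2$, and times $t_1<\dots<t_k$ in $[(2b-2)\ell,(2b-1)\ell)$ with $t_k-t_1\le\tau$. It *occurs* if $|A_{ij}|\ge R$ and row $i$ is drawn at exactly these times within $[0,T)$.

Each pattern occurs with probability $m^{-k}(1-1/m)^{T-k}q=(1-o(1))m^{-k}q$. The number $Z_b$ of $b$-patterns that occur thus satisfies

$$\mathbb EZ_b\ge c\,mn\ell\tau^{k-1}m^{-k}q\ge c\,\frac\ell\tau\Big(\frac\tau{\tau_k}\Big)^kn^{-2\eta}\ge c\,n^{\kappa-3\eta-3k\eta}\longrightarrow\infty.$$

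Two patterns with different rows occur together with probability at most $m^{-2k}q^2$. Two patterns with the same row can occur together only if their times agree. Hence
$$\mathbb EZ_b^2\le(1+nq)\,\mathbb EZ_b+(1+o(1))(\mathbb EZ_b)^2,$$
and $Z_b/\mathbb EZ_b\to1$ in probability.

The product $Z=\prod_bZ_b$ counts the occurring $r$-tuples with one pattern for each $b$. The rows in such a tuple are necessarily distinct. Writing $N=\prod_b\mathbb EZ_b$, we conclude that

$$\mathbb P(Z<N/2)=o(1),\qquad\mathbb EZ\le(1+o(1))N.\tag{17}$$

**Step 3: one tuple forces growth.** Fix a tuple with distinct rows and condition on its occurrence. Let $j_1,\dots,j_r$ be its columns and $x_1,\dots,x_r$ its designated entries. The $x_b$ are independent, with densities at most $C/R$. Independently of them, all other entries keep their original law, and the remaining indices are i.i.d. uniform on the other $m-r$ rows.

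The matrix $\Pi_T$ is a polynomial of degree at most $2k$ in each $x_b$. Its coefficient $W$ of $\prod_bx_b^{2k}$ is obtained by replacing each of the $k$ factors of the $b$th pattern by $-\mu\mathbf e_{j_b}\mathbf e_{j_b}^\top$. Each stretch of factors before, between or after the pattern times is distributed as some $\Pi_t$ in the model with $m-r$ rows. Therefore $\|W\|$ is $\mu^{rk}$ times the product of:

- two norms covered by (14), where for the first stretch we use that $\Pi_t^\top$ has the same law as $\Pi_t$;
- the moduli of $r(k-1)$ diagonal entries covered by (15);
- the moduli of $r-1$ off-diagonal entries covered by (16), since consecutive columns have different parity.

A union bound gives $\|W\|\ge n^{-o(1)}\mu^{rk}(\mu\sqrt\ell)^{r-1}$ with probability $1-o(1)$.

Now condition on everything except the $x_b$, and suppose that this bound holds. Choose unit vectors with $\mathbf w^\top W\mathbf v=\|W\|$. Let $F_b(x_1,\dots,x_b)$ be the coefficient of $\prod_{b'>b}x_{b'}^{2k}$ in $\mathbf w^\top\Pi_T\mathbf v$. Thus $F_0=\|W\|$ and $F_r=\mathbf w^\top\Pi_T\mathbf v$.

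Given $x_1,\dots,x_{b-1}$ with $F_{b-1}\ne0$, the polynomial $F_b$ has degree $2k$ in $x_b$ and leading coefficient $F_{b-1}$. By the density bound, $x_b$ is at distance at least $R/\log n$ from all $2k$ complex roots with probability $1-O(1/\log n)$. In that case $|F_b|\ge|F_{b-1}|(R/\log n)^{2k}$. So, given the tuple, with probability $1-o(1)$,

$$\|\Pi_T\|\ge n^{-o(1)}(\mu R^2)^{rk}(\mu\sqrt\ell)^{r-1}=n^{r\eta/2+(1+\eta)/2-o(1)}\ge n^2.$$

**Step 4: removing the conditioning.** Step 3 is uniform over tuples. Summing over them gives $\mathbb E[Z;\ \|\Pi_T\|<n^2]=o(\mathbb EZ)$. By (17),

$$\mathbb P(\|\Pi_T\|<n^2)\le\mathbb P(Z<N/2)+\frac2N\,\mathbb E[Z;\ \|\Pi_T\|<n^2]=o(1).\qquad\square$$
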